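\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Rsc}{R_m^{\rm sc}}
\newcommand{\Ror}{R_m^{\rm or}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\clip}[1]{\left[#1\right]_0^1}
\title{Attaining the Finite-Sample Conformal Oracle\\ under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely a valid prediction rule can match a finite-sample
length oracle when the data distribution is unknown and arbitrary.
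The covariate density ratio is known and bounded by $B$. The comparator
is the best of $M$ scores, calibrated on $m$ observations at the same
coverage level. We measure performance by the \emph{ratio} of expected
target lengths.

With $n\ge0$ further observations for training, the minimax ratio exceeds
one by $\{B\sqrt m\log M/(n+m)\}^{1/2}$, up to logarithmic factors. This
needs no density, smoothness, margin condition, or slack in coverage, and
the size of the response domain enters only through a logarithm.
In particular, an explicit rule with no training data has ratio
$1+\widetilde O(m^{-1/4})$. Any method that selects one of the scores can
instead lose a power of $M$.

For $n\ge m$, one randomized score attains the optimal rate simultaneously
across coverage levels, calibration sizes, and a finite family of shifts.
It also competes with every valid rule that returns sets from the library,
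including rules designed with knowledge of the distribution.
\end{abstract}
\noindent\textbf{Keywords:} conformal prediction, covariate shift,
aggregation, oracle inequalities, minimax rates

\section{Introduction}

Weighted conformal prediction turns any fixed score into a prediction set
with finite-sample coverage under a known covariate shift \citep{tbcr}.
The score determines how long the set is. \citet{li} showed that, at each
calibration size $m$, the inverse conditional density gives the smallest
expected target length among all rules valid under weighted
exchangeability. This oracle needs the true density, which cannot be
learned uniformly without assumptions. We ask how much of its optimality
can be attained when nothing is assumed about the distribution.

In practice one has a library of fitted scores and hopes to do as well as
the best of them. Available guarantees impose regularity \citep{yk,lzb},
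compare sets at different coverage levels \citep{scott,gao}, or bound the
difference of lengths by a multiple of the volume of the response domain
\citep{li}. A bound of the last kind says little when good sets fill a
small part of the domain, as happens with many labels or multivariate
responses. We therefore study the ratio of lengths at the same level.
This ratio cannot be controlled against the population optimum, which may
be zero while every valid rule has positive length
(Section~\ref{sec:lower}). We show that it can be controlled against the
finite-sample oracle.

There are three main results.
\begin{enumerate}[leftmargin=*]
\item \emph{A learnable oracle.}
From $n$ observations we fit one score whose weighted conformal rule is
within a factor $1+\widetilde O(\{B\sqrt m\log M/n\}^{1/2})$ of the best
valid rule built from the library (Theorem~\ref{thm:train}). Like the true
inverse density, the score does not depend on $m$, on the level, or on
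which of several given shifts occurs.

\item \emph{No data splitting.}
An explicit valid rule that uses only the calibration sample is within a
factor $1+\widetilde O((B\log M)^{1/2}m^{-1/4})$ of the best score in the
library (Theorem~\ref{thm:nosplit}).

\item \emph{Sharpness and the failure of selection.}
Both rates are optimal up to logarithmic factors, even if the library
contains the true density ordering (Theorem~\ref{thm:lower}). A method
that selects a set from the library needs $n+m\gtrsim m\log M$ merely to
keep the ratio bounded (Theorem~\ref{thm:select}). Aggregation makes it
tend to one once $n+m$ exceeds $B\sqrt m\log M$ by logarithmic factors.
\end{enumerate}

The exponent $1/4$ comes from a balance. Allowing a factor $1+\eta$ in
length reduces the cost of learning, measured in coverage, from
$\sqrt{\log M/m}$ to $\log M/(\eta m)$. The oracle's own calibration noise
makes its length insensitive to changes of level much smaller than
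$m^{-1/2}$. The two relative losses are $\eta$ and $\log M/(\eta\sqrt m)$.

Sections~\ref{sec:setting} and~\ref{sec:main} give the setting and the
theorems. Sections~\ref{sec:transfer}--\ref{sec:lower} contain the proofs,
and Section~\ref{sec:related} discusses earlier work.

\section{Setting and valid rules}\label{sec:setting}

Observations $z=(x,y)$ lie in a standard Borel space
$\cZ=\mathcal X\times\mathcal Y$. Length is a finite measure $\mu$ on
$\mathcal Y$, rescaled so that $\mu(\mathcal Y)=1$. The source law $P$ is
arbitrary, and the target law is
\[
 dQ=w\,dP,\qquad 0\le w(x)\le B,\qquad \E_Pw(X)=1,
\]
with $w$ known. Thus $B\ge1$. Let $0<\alpha\le1/2$, $p=1-\alpha$, $N=m+1$,
and $\Lambda=P_X\otimes\mu$.

A rule maps a calibration sample $T=(Z_1,\ldots,Z_m)$, an input $x$, and
independent randomness $U$ to a set $C(T,x,U)$, with jointly measurable
membership. Its inclusion probability and risk are
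\[
 r_C(T,z)=\Prob_U\{y\in C(T,x,U)\},\qquad
 R_m(C)=\E_{T\sim P^m}\int w(x)\,r_C(T,z)\,\Lambda(dz).
\]
So $R_m(C)\in[0,1]$ is the expected target length. We take $r_C$ to be
symmetric in $T$; a random permutation arranges this without changing the
risk. For a bag $D=(z_1,\ldots,z_N)$, put $w_i=w(x_i)$ and $W=\sum_iw_i$.
Call $C$ \emph{valid} if
\begin{equation}\label{eq:valid}
 \sum_{i=1}^Nw_i\,r_C(D_{-i},z_i)\ge pW\qquad\text{for every }D\in\cZ^N.
\end{equation}
This is equivalent to coverage $p$ over the weighted-exchangeability class
of \citet[Section~3]{li}. Averaging \eqref{eq:valid} over $D\sim P^N$
shows that target coverage is at least $p$.

Given a real score $s$, let $W_T$ be the total weight in $T$. Let $W_<(z)$
and $W_=(z)$ be the weights of the calibration points with score below and
equal to $s(z)$. The weighted conformal rule $C_s$ includes $y$ when
$W_<+U(w(x)+W_=)<p(W_T+w(x))$, with $U$ uniform on $[0,1]$. For $w(x)>0$,
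\begin{equation}\label{eq:r}
 r_{C_s}(T,z)=\clip{\frac{p(W_T+w(x))-W_<(z)}{w(x)+W_=(z)}},
\end{equation}
where $\clip{\cdot}$ clips to $[0,1]$. Inputs of weight zero play no role.
On each bag, \eqref{eq:r} assigns a total included weight of exactly $pW$,
filling the tie blocks in increasing order of score. Hence $C_s$ satisfies
\eqref{eq:valid} with equality.

Our constructions attach an independent random \emph{seed} to each
calibration point and to the test input. We treat the seed as a coordinate
of $x$ and extend $P$ and $\Lambda$ accordingly. If \eqref{eq:valid} holds
for all values of the seeds, it holds after averaging over them.

\section{A relative version of the oracle theorem}\label{sec:main}

\subsection{Benchmarks and main theorems}

Fix a library of measurable scores $s_1,\ldots,s_M$, with $M\ge2$.
A \emph{sublevel set} of $s$ is one of $\emptyset$, $\cZ$, $\{s<t\}$, or
$\{s\le t\}$. Let $\cA$ collect the sublevel sets of the library.
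A \emph{selector} is a rule whose band $\{(x,y):y\in C(T,x,U)\}$ belongs
to $\cA$ for every $T$ and $U$. Define
\[
 \Rsc=\min_jR_m(C_{s_j}),\qquad
 \Ror=\min\Bigl\{\Rsc,\ \inf_{C\text{ a valid selector}}R_m(C)\Bigr\}.
\]
The minimizers may depend on $P$. If $P$ has a positive conditional density
$f$ and the library contains $1/f$, both benchmarks equal the unrestricted
oracle risk of \citet[Theorem~1]{li}. Any finite family of sets defines a
library of indicator scores. For example, with $g$ input groups and $G$
grid points, $\log M=O(gk\log G)$ suffices for the selectors to include
every rule that returns $k$ intervals with endpoints on the grid.

Below, $\ell\ge1$ is an integer and $c_0$ is a large absolute constant.
The additive terms $e^{-\ell}$ are negligible once $\ell$ is somewhat
larger than the logarithm of the inverse benchmark risk.

\begin{theorem}[A learnable oracle]\label{thm:train}
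Let $\cW$ be a finite family of density ratios. There is an algorithm that
maps the library, $\cW$, and $n\ge4$ iid observations from $P$ to a seeded
score $\hat s$ with the following property. Let $0<\delta<1$ and
$d=\log(M|\cW|n/\delta)$. For every $P$, with probability at least
$1-\delta$, simultaneously for all $w\in\cW$ with $\sup w=B<\infty$, all
$\alpha$ and $\ell$, and all $m\ge c_0B^2\ell/\alpha^2$,
\begin{equation}\label{eq:main}
 R_m(C_{\hat s})\le(1+\varepsilon)\Ror+4e^{-\ell}
 \quad\text{whenever}\quad
 \varepsilon:=c_0\Bigl(\frac{Bd\sqrt{m\ell}}{\alpha n}\Bigr)^{1/2}\le1.
\end{equation}
On the same event, with no restriction on $\varepsilon$,
\begin{equation}\label{eq:additive}
 \sqrt{R_m(C_{\hat s})}\le\sqrt{\Ror}+c_0\sqrt{\frac{Bd}{\alpha n}}
 +e^{-\ell/2}.
\end{equation}
For every training sample, $C_{\hat s}$ has coverage exactly $p$.
\end{theorem}

\begin{theorem}[No training data]\label{thm:nosplit}
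Fix $w\le B$, $\alpha$, $m$, and $\ell$ such that
\[
 \varepsilon:=c_0\Bigl(\frac{B\sqrt\ell\,\log(Mm)}{\alpha\sqrt m}\Bigr)^{1/2}\le1.
\]
The rule $C^\circ$ of Section~\ref{sec:nosplit} is valid. For every $P$
with $\E_Pw=1$,
\[
 R_m(C^\circ)\le(1+\varepsilon)\Rsc+5e^{-\ell}.
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $B\ge1$, $M\ge2$, $n\ge0$, and $m\ge(200B/\alpha^2)^2$. There are a
weight $w\le B$, a library of $M$ scores, and a finite family of laws with
a common input marginal and $\Rsc\ge1/m$, with the following property.
If $\widehat C$ is any valid rule fitted to $n$ training observations, then
for some law in the family
\[
 \E_{\rm train}R_m(\widehat C)\ge
 \Bigl[1+c\alpha^2\min\Bigl\{1,
 \Bigl(\frac{B\sqrt m\log M}{n+m}\Bigr)^{1/2}\Bigr\}\Bigr]\Rsc,
\]
where $c>0$ is an absolute constant.
\end{theorem}

To compare these bounds, fix $\alpha$ and consider the laws with
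$\Rsc\ge1/m$. Take $\ell=\lceil2\log(n+m)\rceil$ and $\delta=(n+m)^{-2}$.
Use Theorem~\ref{thm:nosplit} if $n\le m$ and Theorem~\ref{thm:train}
otherwise. Within the stated ranges, the minimax ratio minus one is
\[
 \Bigl(\frac{B\sqrt m\log M}{n+m}\Bigr)^{1/2},
\]
up to constants and a factor $\log^{3/4}(n+m)$.

\begin{theorem}[Selection is suboptimal]\label{thm:select}
Let $w\equiv1$, $m\ge4$, and $\log M\le32\alpha(n+m)$. Suppose that
$t:=\alpha m\log M/\{128(n+m)\}\ge1$. There are a library of $M$ scores and
$M$ laws, each with $\Rsc\ge e^{-t/2}/(2\sqrt m)$, with the following
property. Suppose a randomized procedure maps $n+m$ observations to a band
in $\cA$ and has marginal coverage at least $p$ under these laws. Then,
under one of them, its expected length is at least
$(\alpha/4)e^{t/2}\Rsc$.
\end{theorem}

For $n\le m$ this ratio is at least $(\alpha/4)M^{\alpha/512}$. When
$M=m\to\infty$ it diverges, while the ratio of $C^\circ$ is at most
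$1+o(1)$ on the same laws.

\subsection{Three facts about weighted calibration}

For a measurable $L\subseteq\cZ$ and $Z_1,Z_2,\ldots$ iid from $P$, write
\[
 S_k(L)=\sum_{i=1}^kw(X_i)\{\1_L(Z_i)-\alpha\},\qquad
 F(L)=\{S_m(L)>-B\},\qquad h=\alpha\sqrt{m/\ell}.
\]
The first fact is a level-by-level form of the ordering argument in
\citet{li}.

\begin{lemma}[Forced inclusion]\label{lem:level}
Every valid rule satisfies
\begin{equation}\label{eq:level}
 \E\Bigl[\1_{F(L)}\int_Lw\,r_C(T,z)\,P(dz)\Bigr]\ge\frac{\E S_N(L)_+}{N}.
\end{equation}
If $C=C_s$ and $L=\{s>t\}$, then equality holds, and $w\,r_C(T,\cdot)$
vanishes on $L$ outside the event $F(L)$.
\end{lemma}

\begin{proof}
Write $e_i=r_C(D_{-i},Z_i)$. Since $e_i\le1$, validity gives
\[
 \sum_{i:Z_i\in L}w_ie_i\ge pW-\sum_{i:Z_i\notin L}w_i=S_N(L).
\]
Multiply by $\1\{S_N(L)>0\}$ and take expectations. By symmetry, the right
side of \eqref{eq:level} is at most
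$\E[\1\{S_N(L)>0\}\1_L(Z_N)w_Ne_N]$. The event $S_N(L)>0$ implies $F(L)$,
which proves \eqref{eq:level}.

The rule $C_s$ fills $\{s\le t\}$ first, so its included weight in
$L=\{s>t\}$ is exactly $S_N(L)_+$. For $z\in L$, the numerator in
\eqref{eq:r} is at most $S_m(L)+pw(x)$, which is negative outside $F(L)$.
\end{proof}

\begin{lemma}[Mixture representation]\label{lem:mixture}
Let $C$ be a selector or a rule $C_s$, and fix $T$. Then
$w\,r_C(T,\cdot)=\int\1_{E_v}\,dv$, where $v$ ranges over a measure space
of total mass $B$. Each $E_v$ is a disjoint union of at most two sets
$A\cap\{w\in I\}$, with $I$ an interval. Here $A\in\cA$ for a selector,
and $A$ is a sublevel set of $s$ for $C_s$.
\end{lemma}

\begin{proof}
For a selector with band $A(T,U)$, use the sets $A(T,U)\cap\{w>u\}$,
indexed by $U$ and $u\in[0,B]$.

For $C_s$, write $r=r_{C_s}(T,z)$ and $H(z)=W_<(z)+rW_=(z)$. In each of the
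three cases of the clipping in \eqref{eq:r},
$wr=\min\{w,(pW_T+pw-H)_+\}$. Hence
\[
 wr=\int_{pW_T-\alpha B}^{pW_T+pB}\1_{E_v}\,dv,\qquad
 E_v=\{H<v\}\cap\{-\alpha w<v-pW_T<pw\}.
\]
The second condition restricts $w$ to a half-line. The set $\{H<v\}$ lies
between the sublevel sets $A^-=\{W_<+W_=<v\}$ and $A^+=\{W_<<v\}$. Their
difference lies in a single level set of $s$. On that level set $W_<$ and
$W_=$ are constant, and
\[
 r=\clip{p+\frac{pW_T-W_<-pW_=}{w+W_=}}
\]
is monotone in $w$. Thus $E_v$ agrees with $A^+$ on one interval of weights
and with $A^-$ on another, and is empty elsewhere.
\end{proof}

The third fact says that calibration noise smooths every score on the
scale $h$, in a multiplicative sense.

\begin{lemma}[Smoothing by calibration]\label{lem:smooth}
There are absolute constants $c_1\ge10$ and $c_2\ge1$ such that the
following holds when $h\ge c_1B$. For every $L$, $a\in[0,h]$, and
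$\Delta\ge B$,
\begin{equation}\label{eq:smooth}
 \Prob\{S_m(L)>a-\Delta\}\le
 e^{c_2\Delta/h}\bigl(\Prob\{S_m(L)>a\}+e^{-\ell}\bigr).
\end{equation}
If $Q(L)\le\alpha/2$, then also $\Prob\{S_m(L)>-h\}\le e^{-\ell}$.
\end{lemma}

\begin{proof}
Write $S=S_m(L)$, and let $\chi$ be one summand. It takes values in
$[-\alpha B,pB]$. Also $\E\chi=Q(L)-\alpha$, $\E|\chi|\ge\alpha$, and
$\E\chi_-\le\alpha$.

\emph{Large drift.} Suppose $|\E\chi|\ge\alpha/2$. Then
$\E\chi^2\le B(|\E\chi|+2\alpha)\le5B|\E\chi|$. Let $\iota=\pm1$ have the
sign opposite to $\E\chi$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and
$h\ge10B$,
\[
 \E e^{\iota S/h}\le\Bigl(1-\frac{|\E\chi|}{2h}\Bigr)^m
 \le e^{-\sqrt{m\ell}/4}\le e^{-\ell-1}.
\]
For negative drift this gives $\Prob\{S>-\Delta\}\le e^{\Delta/h-\ell-1}$,
which proves both claims. For positive drift it gives
$\Prob\{S\le h\}\le e^{-\ell}$, so the right side of \eqref{eq:smooth} is
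at least one.

\emph{Small drift.} Otherwise $\chi$ has standard deviation at least
$\alpha/2$. Form $\ell$ disjoint blocks of $\lfloor m/\ell\rfloor$
summands, with centered sums $V_1,\ldots,V_\ell$. Their common standard
deviation $\sigma$ is at least $h/3$. By the Berry--Esseen theorem, the
distribution function of $V_1/\sigma$ is within $B/\sigma$ of the standard
normal distribution function $\Phi$. This has two consequences. First,
$V_1$ falls in any interval of length $\Delta\ge B$ with probability at
most $3\Delta/\sigma\le9\Delta/h$. Second, for $c_1$ large enough,
$\Prob\{V_1>11\sigma\}\ge c':=(1-\Phi(11))/2$.

Let $a\in\mathbb R$, $B\le\Delta\le h$, and $\Gamma=\{a-\Delta<S\le a\}$.
By Chebyshev's inequality and a union bound, the probability that at least
half of the $V_j$ exceed $8\sigma$ is at most
$2^\ell64^{-\ell/2}\le e^{-\ell}$. Symmetry of the blocks therefore gives
\[
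 \Prob(\Gamma)\le2\Prob(\Gamma,\ V_1\le8\sigma)+e^{-\ell}.
\]
The sum $S'=S-V_1$ is independent of $V_1$, and it exceeds $a-11\sigma$ on
the event in the last display. Thus
\[
 \Prob(\Gamma,\ V_1\le8\sigma)\le\frac{9\Delta}{h}\Prob\{S'>a-11\sigma\}
 \le\frac{9\Delta}{c'h}\Prob\{S>a\}.
\]
This proves \eqref{eq:smooth} for $\Delta\le h$ and every real $a$. It also
shows that $G(a)=\Prob\{S>a\}+e^{-\ell}$ satisfies
$G(a-h)\le(2+18/c')G(a)$. For $\Delta>h$, iterate this inequality
$\lceil\Delta/h\rceil\le2\Delta/h$ times.
\end{proof}

\section{Approximating the library oracle}\label{sec:transfer}

Read a score $s\ge0$ as an estimate of the inverse density, and define
\[
 \widetilde P(dz)=\frac{\1\{s(z)>0\}}{s(z)}\,\Lambda(dz),\qquad
 \rho=\sup_x\mu\{y:s(x,y)=0\}.
\]
We do not need $\widetilde P$ to be close to $P$ in $L^1$. A \emph{box} is
a set $E=A\cap\{w\in I\}\cap\{s\in J\}$, where $A\in\cA$ and $I$ and
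$J\subseteq(0,\infty)$ are intervals. Call $s$ \emph{$\gamma$-accurate} if
\begin{equation}\label{eq:accurate}
\begin{aligned}
 \sqrt{P(E)}&\le\sqrt{\widetilde P(E)}+\sqrt\gamma
   &&\text{for every box},\\
 \sqrt{\widetilde P(E)}&\le\sqrt{P(E)}+\sqrt\gamma
   &&\text{for every box with }A=\cZ.
\end{aligned}
\end{equation}

\begin{proposition}[Accuracy controls relative length]\label{prop:transfer}
Let $h\ge c_1B$, and let $s$ be $\gamma$-accurate with $B\gamma\le\alpha/8$.
Then
\begin{equation}\label{eq:tr-add}
 \sqrt{R_m(C_s)}\le\sqrt{\Ror}+8\sqrt{B\gamma/\alpha}+\sqrt{\rho+e^{-\ell}}.
\end{equation}
If $\theta:=4e^{c_2}(B\gamma\sqrt{m\ell}/\alpha)^{1/2}\le1/8$, then
\begin{equation}\label{eq:tr-mult}
 R_m(C_s)\le(1+8\theta)\Ror+3e^{-\ell}+\rho.
\end{equation}
\end{proposition}

\begin{proof}
Let $C$ be a valid selector or one of the $C_{s_j}$. Put $L_t=\{s>t\}$,
$F_t=F(L_t)$, and $t_1=8/\alpha$. For $C'\in\{C,C_s\}$ define
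\[
 \mathcal I(C')=\int_0^{t_1}
 \E\Bigl[\1_{F_t}\int_{L_t}w\,r_{C'}(T,z)\,P(dz)\Bigr]dt,
\]
and define $\widetilde{\mathcal I}(C')$ in the same way with
$\widetilde P(dz)$ in place of $P(dz)$. In both, $T\sim P^m$.
Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:a}
 a:=\mathcal I(C_s)=\frac1N\int_0^{t_1}\E S_N(L_t)_+\,dt\le\mathcal I(C).
\end{equation}

\emph{From $\widetilde P$ to length.}
Integrating $\1_{L_t}\,d\widetilde P$ over $t\in(0,t_1)$ gives
$\1\{s>0\}\min(1,t_1/s)\,d\Lambda$. Hence
$\widetilde{\mathcal I}(C)\le R_m(C)$. For $C_s$ the factor $\1_{F_t}$ is
redundant, by Lemma~\ref{lem:level}. The regions $\{s=0\}$ and $L_{t_1}$
contribute at most $\rho$ and $\Prob(F_{t_1})$ to its risk. By accuracy,
\[
 Q(L_{t_1})=\int_0^BP(L_{t_1}\cap\{w>u\})\,du
 \le2\int_{L_{t_1}}w\,d\widetilde P+2B\gamma
 \le\frac2{t_1}+2B\gamma\le\frac\alpha2.
\]
Lemma~\ref{lem:smooth} gives $\Prob(F_{t_1})\le e^{-\ell}$. Thus
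\begin{equation}\label{eq:length}
 R_m(C_s)\le\widetilde{\mathcal I}(C_s)+\rho+e^{-\ell}.
\end{equation}

\emph{From $P$ to $\widetilde P$.}
By Lemma~\ref{lem:mixture}, $\mathcal I(C')$ and
$\widetilde{\mathcal I}(C')$ are the integrals of $P(E_v\cap L_t)$ and
$\widetilde P(E_v\cap L_t)$ against one measure on triples $(t,T,v)$.
Its total mass is
\[
 \nu=B\int_0^{t_1}\Prob(F_t)\,dt.
\]
Each $E_v\cap L_t$ is a disjoint union of at most two boxes. For $C'=C_s$
these boxes have $A=\cZ$. For such unions the corresponding inequality in
\eqref{eq:accurate} holds with $2\gamma$ in place of $\gamma$. Minkowski's
inequality in $L^2$ and \eqref{eq:a} now give
\begin{equation}\label{eq:mink}
 \sqrt{\widetilde{\mathcal I}(C_s)}\le\sqrt a+\sqrt{2\gamma\nu},\qquad
 \sqrt a\le\sqrt{R_m(C)}+\sqrt{2\gamma\nu}.
\end{equation}
Since $\nu\le8B/\alpha$, \eqref{eq:length} and \eqref{eq:mink} prove
\eqref{eq:tr-add}.

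\emph{Bounding $\nu$ by the length.}
We have $\E S_N(L_t)_+\ge(h/2)\Prob\{S_m(L_t)>h\}$. Apply
\eqref{eq:smooth} at the point $h$ with $\Delta=h+B$ to obtain
\[
 \Prob(F_t)\le e^{2c_2}\Bigl(\frac2h\,\E S_N(L_t)_++e^{-\ell}\Bigr).
\]
Integrate over $t$ and use $2N/h\le4\sqrt{m\ell}/\alpha$. With
$a'=a+e^{-\ell}$, this gives $2\gamma\nu\le\theta^2a'$. Then
\eqref{eq:mink} implies
\[
 \widetilde{\mathcal I}(C_s)\le(1+\theta)^2a',\qquad
 (1-\theta)^2a'\le R_m(C)+e^{-\ell}.
\]
For $\theta\le1/8$ we have $(1+\theta)^2/(1-\theta)^2\le1+8\theta\le2$.
Substitute in \eqref{eq:length} and take the infimum over $C$.
\end{proof}

\section{From accuracy to a fitted score}\label{sec:fit}

We now learn an accurate score by defensive forecasting \citep{vts}. Split
the training data into two samples of size $n_0=\lfloor n/2\rfloor$.

\subsection{The construction}

\paragraph{Rounding.}
Let $\zeta$ be uniform on $[0,1)$. For $q\in[0,\infty)$ put
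\[
 g=\exp\bigl(n^{-1}\lfloor\zeta-n\log\max(q,1/n)\rfloor\bigr),\qquad
 \varsigma(q,\zeta)=g\,\1\{g\ge e^{-n-1}\},
\]
and put $\varsigma(\infty,\zeta)=0$. The positive values of $\varsigma$
form a grid of $O(n^2)$ points. The law of $\varsigma(q,\zeta)$ is
continuous in $q\in[0,\infty)$. Moreover, $g\max(q,1/n)$ lies in
$[e^{-1/n},e^{1/n}]$, and $\varsigma=0$ implies $q\ge e^n$. So for any
function $q\ge0$ with $\int q\,d\mu\le1$ and any $\zeta$,
\begin{equation}\label{eq:round}
 \mu\{\varsigma(q,\zeta)=0\}\le e^{-n},\qquad
 \int_{\{\varsigma>0\}}\Bigl|\frac1{\varsigma(q,\zeta)}-q\Bigr|\,d\mu\le\frac3n.
\end{equation}

\paragraph{Tests.}
For a library score or a weight function, an \emph{observed interval} is
either empty or a closed interval whose endpoints are values of that
function on the first sample. Let $\cA_0$ consist of $\cZ$ and the sets
$\{s_j\in I\}$ with $I$ observed. A \emph{test} is a triple $e=(A,G,J)$.
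Here $A\in\cA_0$, $G=\{w\in I\}$ with $w\in\cW$ and $I$ observed, and $J$
is a range of consecutive positive grid values. A \emph{bet} is a pair
$(e,\lambda)$ with $\lambda=\pm2^{-k}$ and $1\le k\le\lceil\log_2n\rceil$.
The number $K$ of bets is at most $M|\cW|n^{O(1)}$.

\paragraph{Forecasts.}
Let $c(z)=(\1_A(z))_{A\in\cA_0}$ be the membership pattern of $z$, and put
$\mu_x(c)=\mu\{y:c(x,y)=c\}$. A forecast is a probability vector $\pi$ on
$\{0,1\}^{\cA_0}$. It defines $q_\pi(x,c)=\pi_c/\mu_x(c)$, with
$q_\pi(x,c)=\infty$ when $\mu_x(c)=0$. For a test $e=(A,G,J)$ set
\[
 \varphi_e(x,c,\pi)=\1_G(x)\,c_A\,
 \Prob_\zeta\{\varsigma(q_\pi(x,c),\zeta)\in J\},\qquad
 \bar\varphi_e(x,\pi)=\sum_c\pi_c\,\varphi_e(x,c,\pi).
\]
Both functions lie in $[0,1]$ and are continuous in $\pi$.

Each bet starts with wealth $\Pi_0(e,\lambda)=1$. At round
$t=1,\ldots,n_0$, choose for every $x$ a forecast $\pi=\pi_t(x)$ such that
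\begin{equation}\label{eq:defend}
 \psi_c(\pi):=\sum_{e,\lambda}\Pi_{t-1}(e,\lambda)\,\lambda
 \{\varphi_e(x,c,\pi)-\bar\varphi_e(x,\pi)\}<\frac1n
 \qquad\text{for all }c.
\end{equation}
To see that one exists, note that $\sum_c\pi_c\psi_c(\pi)=0$. By Brouwer's
theorem, the map
$\pi_c\mapsto(\pi_c+\psi_c(\pi)_+)/(1+\sum_{c'}\psi_{c'}(\pi)_+)$ has a
fixed point. If some $\psi_c$ were positive there, then $\psi_c$ would be
positive on the whole support of $\pi$, which is impossible. By continuity,
some rational vector satisfies \eqref{eq:defend}. Take the first one in a
fixed enumeration, so that $\pi_t$ is measurable.

Now read the $t$th observation $Z_t$ of the second sample, and update
\[
 \Pi_t(e,\lambda)=\Pi_{t-1}(e,\lambda)(1+V_t),\qquad
 V_t=\lambda\{\varphi_e(X_t,c(Z_t),\pi_t(X_t))-\bar\varphi_e(X_t,\pi_t(X_t))\}.
\]
The output has seed $(t,\zeta)$, with $t$ uniform on $\{1,\ldots,n_0\}$ and
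independent of $\zeta$:
\[
 \hat s(x,y;t,\zeta)=\varsigma\bigl(q_{\pi_t(x)}(x,c(x,y)),\zeta\bigr).
\]

\subsection{An accuracy bound}

\begin{proposition}\label{prop:fit}
The score $\hat s$ has $\rho\le e^{-n}$. With probability at least
$1-\delta$, it is $\gamma$-accurate for every $w\in\cW$, where
$\gamma=c_3\log(M|\cW|n/\delta)/n$ and $c_3$ is an absolute constant.
\end{proposition}

\begin{proof}
The bound on $\rho$ is \eqref{eq:round}. Condition on the first sample, and
let $\E_{t-1}$ denote expectation given the first $t-1$ rounds.

\emph{The tests.}
By \eqref{eq:defend}, total wealth grows by less than $1/n$ per round. So
every bet ends with $\prod_t(1+V_t)\le K+1$. For each bet, the product
\[
 \prod_t\frac{(1+V_t)^{-1}}{\E_{t-1}(1+V_t)^{-1}}
\]
has mean one. With probability at least $1-\delta/2$, all these products
are at most $2K/\delta$. Since $|V_t|\le1/2$, we have
$(1+V_t)^{-1}\le1-V_t+2V_t^2$. Hence
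\begin{equation}\label{eq:mart}
 \sum_t\E_{t-1}(V_t-2V_t^2)\le-\sum_t\log\E_{t-1}(1+V_t)^{-1}
 \le\log\frac{2K(K+1)}\delta=:n_0\gamma_1.
\end{equation}
Fix a test, and let $E=A\cap G\cap\{\hat s\in J\}$. Let $a$ and $b$ be the
averages over rounds of $\E_{t-1}\varphi_e$ and $\E_{t-1}\bar\varphi_e$.
Then $a=P(E)$. Also $|b-\widetilde P(E)|\le3/n$, by \eqref{eq:round} and
because $\varphi_e$ vanishes when $\mu_x(c)=0$. As
$V_t^2\le\lambda^2(\varphi_e+\bar\varphi_e)$, \eqref{eq:mart} gives
\[
 \lambda(a-b)\le2\lambda^2(a+b)+\gamma_1
\]
for every permitted $\lambda$. Put $u=|a-b|/(a+b)$, with $0/0=0$. If
$u\ge4/n$, take $\lambda$ with the sign of $a-b$ and $|\lambda|\in[u/8,u/4]$.
This gives $u^2(a+b)\le16\gamma_1$. If $u<4/n$, the same bound holds because
$u^2(a+b)\le32/n^2$. Since $(\sqrt a-\sqrt b)^2\le u^2(a+b)$,
\begin{equation}\label{eq:tests}
 \Bigl|\sqrt{P(E)}-\sqrt{\widetilde P(E)}\Bigr|\le4\sqrt{\gamma_1}+\sqrt{3/n}.
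\end{equation}

\emph{All boxes.}
We use the $\epsilon$-net theorem \citep{hw} for intervals: with
probability at least $1-\delta'$, an iid real sample of size $n_0$ meets
every interval whose probability exceeds a constant times
$\log(n_0/\delta')/n_0$. Apply it to each score and each weight. With
probability at least $1-\delta/2$, every interval containing no observed
value has probability at most $\gamma_0=O(\log(M|\cW|n/\delta)/n)$.

Given a box $E$, shrink its weight interval to the hull of the observed
values it contains. Do the same with the interval defining $A$, unless
$A=\cZ$. This gives the set $E^-\subseteq E$ of a test, with
$P(E\setminus E^-)\le4\gamma_0$. Applying \eqref{eq:tests} to $E^-$ proves
the first line of \eqref{eq:accurate}. By \eqref{eq:round}, the input
marginal of $\widetilde P$ is at most $2P_X$. So for $A=\cZ$ we also have
$\widetilde P(E\setminus E^-)\le4\gamma_0$, which proves the second line.
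\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
The event in Proposition~\ref{prop:fit} does not involve $m$, $\alpha$, or
$\ell$. For $c_0$ large, the condition on $m$ gives $h\ge c_1B$. The
condition $\varepsilon\le1$ gives $8\theta\le\varepsilon$,
$B\gamma\le\alpha/8$, and $n\ge\ell$. Thus \eqref{eq:tr-mult} yields
\eqref{eq:main}. Inequality \eqref{eq:additive} follows from
\eqref{eq:tr-add} if $B\gamma\le\alpha/8$, and from $R_m\le1$ otherwise.
Coverage is exact because $C_{\hat s}$ satisfies \eqref{eq:valid} with
equality.
\end{proof}

\section{Aggregate on the calibration sample}\label{sec:nosplit}

The rule $C^\circ$ runs a noisy threshold scan on each augmented bag. The
scan is the sparse vector technique from differential privacy \citep{dr},
with exponential noise.

\subsection{The rule}

Give each input a uniform seed $\xi$. For each score $s_j$, order points
lexicographically by $(s_j,\xi)$, and call the initial segments of this
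order its \emph{lower sets}. Put
\[
 \eta=\sqrt{\frac{B\log(Mm)}h},\qquad b=\frac B\eta,\qquad
 K=M(\lceil\ell/\eta\rceil+1),\qquad \Delta=b(1+\log K).
\]
On a bag $D$, define the volume and the coverage surplus of a set by
\[
 \vol(A)=\sum_{i=1}^Nw_i\,\mu\{y:(x_i,y)\in A\},\qquad
 \operatorname{sur}(A)=\sum_{i=1}^Nw_i\1_A(z_i)-pW.
\]
\begin{enumerate}[leftmargin=*]
\item For each score and each budget $We^{-\eta k}$, with
$0\le k\le\lceil\ell/\eta\rceil$, take the largest lower set whose volume
is within the budget. It exists by monotone convergence. List these sets
as $A_1,\ldots,A_K$, ordered by increasing budget and then by score index.
Put $A_\infty=\cZ$.
\item Draw independent standard exponential variables $E_0,\ldots,E_K$. Let
\[
 \kappa(D)=\min\{k:\operatorname{sur}(A_k)+bE_k\ge\Delta+bE_0\}.
\]
Set $\kappa(D)=\infty$ if there is no such $k$ or if $\alpha W<\Delta$.
\item Include $y$ in $C^\circ(T,x)$ if $(x,y)\in A_{\kappa(D)}$ for the bag
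$D=(T,(x,y))$.
\end{enumerate}
The list $A_1,\ldots,A_K$ depends only on the unordered inputs of the bag.
It is computed once for all candidate responses $y$.

\subsection{Proof of Theorem~\ref{thm:nosplit}}

Here $\eta=\varepsilon/c_0$ is small. For $c_0$ large we have $h\ge c_1B$,
$\ell\le m$, $\eta\ge1/m$, and $1+\log K\le4\log(Mm)$. Therefore
\begin{equation}\label{eq:params}
 B/h\le\eta,\qquad b/h\le\eta,\qquad \Delta/h\le4\eta\le1.
\end{equation}

\paragraph{Validity.}
The construction is symmetric in the bag, so \eqref{eq:valid} reads
$\E\operatorname{sur}(A_\kappa)\ge0$, with expectation over the noise. This
is clear if $\alpha W<\Delta$. Otherwise
$\operatorname{sur}(A_\infty)=\alpha W\ge\Delta$, and in every case
$\operatorname{sur}(A_\kappa)\ge\Delta-b\max_{k\ge1}E_k$. The right side
has nonnegative mean because $\E\max_{k\ge1}E_k\le1+\log K$.

\paragraph{Changing one response.}
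Let $D'$ differ from $D$ in one response. The list and $W$ are unchanged,
and each surplus changes by at most $B=b\eta$. Suppose a noise vector gives
$\kappa(D')=k$. Add $\eta$ to $E_0$ and, if $k<\infty$, add $2\eta$ to
$E_k$. The new vector gives $\kappa(D)=k$, and its density is smaller by a
factor of at most $e^{3\eta}$. Thus
$\Prob\{\kappa(D')=k\}\le e^{3\eta}\Prob\{\kappa(D)=k\}$.

Use this to replace each candidate response by a true one. By symmetry,
with $D\sim P^N$,
\begin{equation}\label{eq:dp}
 R_m(C^\circ)\le\frac{e^{3\eta}}N
 \E\bigl[\vol(A_{\kappa(D)})\1\{\alpha W\ge\Delta\}\bigr]
 +\Prob\{\alpha W_T<\Delta\}.
\end{equation}
The last term is at most $e^{-\ell}$, by Lemma~\ref{lem:smooth} with
$L=\emptyset$.

\paragraph{Comparison with one score.}
Fix $j$, and let $\prec$ be its order. Put $u=\Delta+bE_0$ and
\[
 A^u=\Bigl\{z:\sum_{i=1}^Nw_i\1\{z_i\prec z\}<pW+u\Bigr\}.
\]
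This is a lower set. Either $A^u=\cZ$ or $\operatorname{sur}(A^u)\ge u$.
In the second case, consider the listed set for $s_j$ with the smallest
budget that is at least $\vol(A^u)$. It contains $A^u$, so it passes the
test in step~2. In both cases, on the event $\alpha W\ge\Delta$,
\begin{equation}\label{eq:budget}
 \vol(A_\kappa)\le e^\eta\vol(A^u)+We^{-\ell}.
\end{equation}
Let $S^z=S_m(\{z':z'\succeq z\})$. Then $z\in A^u$ implies $S^z>-u-B$.
By symmetry and Lemma~\ref{lem:smooth}, conditionally on $E_0$,
\begin{equation}\label{eq:slack}
 \frac{\E\vol(A^u)}N\le\int w\,\Prob\{S^z>-u-B\}\,d\Lambda
 \le e^{c_2(u+3B)/h}\Bigl(\int w\,\Prob\{S^z>2B\}\,d\Lambda+e^{-\ell}\Bigr).
\end{equation}

\paragraph{Ties.}
We claim that the last integral is at most $R_m(C_{s_j})$. Fix $T$ and $z$
apart from their seeds, with $w(x)>0$, and put $v=pW_T-2B-W_<(z)$. The event
$S^z>2B$ says that the tied calibration points preceding $z$ have weight
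less than $v$. Let $\pi$ be its probability over the seeds. We show that
$\pi\le r_{C_{s_j}}(T,z)$.

If $v\le0$, then $\pi=0$. If $v>0$ and $W_==0$, then \eqref{eq:r} equals
one. Otherwise, call a tied calibration point \emph{early} if the tied
calibration weight before it is less than $v$. Each such point is early
with probability at least $\pi$. The early points have total weight at
most $v+B$. Hence $\pi W_=\le v+B$, and
\[
 \pi\le\min\Bigl\{1,\frac{v+B}{W_=}\Bigr\}
 \le\clip{\frac{v+2B+pw(x)}{w(x)+W_=}}=r_{C_{s_j}}(T,z).
\]

\paragraph{Conclusion.}
Average \eqref{eq:slack} over $E_0$, and combine it with \eqref{eq:dp},
\eqref{eq:budget}, and $\E W=N$:
\[
 R_m(C^\circ)\le\frac{e^{4\eta+c_2(\Delta+3B)/h}}{1-c_2b/h}
 \bigl(R_m(C_{s_j})+e^{-\ell}\bigr)+(e^{3\eta}+1)e^{-\ell}.
\]
By \eqref{eq:params}, the leading factor is at most
$1+c_0\eta=1+\varepsilon$ for $c_0$ large. Minimizing over $j$ completes
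the proof.\qed

\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction hides the useful information in a region of target mass
$N^{-1/2}$. This is also the mass that calibration noise forces a valid
rule to add.

\paragraph{The laws.}
Put $d=\lfloor\log_2M\rfloor$, $o=N^{-1/2}$, and
\[
 \beta=\min\Bigl\{\frac12,\ \frac\alpha{64}\sqrt{\frac{Bd}{(n+m)o}}\Bigr\}.
\]
Let $\mathcal Y=\{0,1,-1\}$, with $\mu\{0\}=0$ and
$\mu\{1\}=\mu\{-1\}=1/2$. Let $\mathcal X=\{\mathsf a,\mathsf b,1,\ldots,d\}$,
with target masses $p$ at $\mathsf a$, $\alpha-o$ at $\mathsf b$, and $o/d$
at each $k\le d$. Set $w=B$ on $\{1,\ldots,d\}$ and
$w=(1-o)/(1-o/B)\in[1/2,1]$ elsewhere. Then $P_X=Q_X/w$ is a probability
measure.

For $\sigma\in\{\pm1\}^d$, define $P_\sigma$ as follows. At $\mathsf a$ the
response is $0$. At $\mathsf b$ it has $\mu$-density one. At $k$ it has
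$\mu$-density $1+\beta\sigma_ky$. The band $\{(\mathsf a,0)\}$ has target
coverage $p$ and length zero, so the population optimum is zero.

Let $s_\sigma$ take the values $0,1,2,3$ at $(\mathsf a,0)$, $(k,\sigma_k)$,
$(\mathsf b,\pm1)$, and $(k,-\sigma_k)$, respectively, and the value $4$
elsewhere. The library consists of these $2^d$ scores, repeated if needed.

\paragraph{The oracle.}
Let $L=\{x\ne\mathsf a\}$, $S=S_N(L)$, and $R_0=\E S_+/N$. These do not
depend on $\sigma$. The summands of $S$ are centered, with variance between
$\alpha^2$ and $1+Bo\le2$. So $R_0\le o$, and the Berry--Esseen theorem
gives $\Prob\{S\ge\alpha\sqrt N/4\}\ge1/3$.

Let $G$ and $G'$ be the total weights of the bag points with $s_\sigma=1$
and $s_\sigma=3$. We have $\E G\ge\sqrt N/2$ and
$\operatorname{Var}G\le B\,\E G$. Thus
$\Prob\{G<\sqrt N/4\}\le8B/\sqrt N\le1/12$, and
\begin{equation}\label{eq:gain}
 NR_0\ge\E\min(S_+,G)\ge\alpha\sqrt N/16.
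\end{equation}
Also $\E G'^2\le N$ and $W\ge N/2$. The inequality $(x-t)_+\le x^2/(4t)$
gives $\E(G'-\alpha W)_+\le1/(2\alpha)$.

The rule $C_{s_\sigma}$ never includes $(\mathsf a,\pm1)$, because
$\alpha W_T\ge w(\mathsf a)$. In a bag it includes weight $S_+$ from $L$.
Of this, $\min(S_+,G)$ has score $1$ and $(G'-\alpha W)_+$ has score $3$.
Each unit of included weight costs the inverse density. Therefore
\begin{equation}\label{eq:oracle-gain}
\begin{aligned}
 R_m(C_{s_\sigma})
 &=R_0-\frac{\beta}{1+\beta}\frac{\E\min(S_+,G)}N
      +\frac{\beta}{1-\beta}\frac{\E(G'-\alpha W)_+}N\\
 &\le R_0-\frac{\alpha\beta o}{24}+\frac\beta{\alpha N}
 \le R_0-\frac{\alpha\beta o}{32}.
\end{aligned}
\end{equation}

\paragraph{Any fitted rule.}
By Lemma~\ref{lem:level}, every valid rule has
$\E\int_Lw\,r_C\,dP_\sigma\ge R_0$. Densities on $L$ are at most $3/2$, so
\eqref{eq:gain} gives $\Rsc\ge\alpha o/24\ge1/m$. Now put
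\[
 \psi_k=\tfrac12\{r_{\widehat C}(T,(k,1))-r_{\widehat C}(T,(k,-1))\}
 \in[-\tfrac12,\tfrac12],
\]
a statistic of $n+m$ observations. Expanding the density gives
\[
 \E_{\rm train}R_m(\widehat C)\ge
 R_0-\frac{\beta o}d\sum_{k=1}^d\sigma_k\E_\sigma\psi_k.
\]
Two laws that differ only in $\sigma_k$ have Kullback--Leibler divergence
at most $4\beta^2o/(Bd)$. By Pinsker's inequality, their $(n+m)$-fold
products are within $\alpha/32$ in total variation. The average of
$\sigma_k\E_\sigma\psi_k$ over $\sigma$ is thus at most $\alpha/64$. So, for
some $\sigma$, the fitted risk is at least $R_0-\alpha\beta o/64$. By
\eqref{eq:oracle-gain} and $R_0\le o$, this is at least
$(1+\alpha\beta/64)\Rsc$. The definition of $\beta$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:select}}

Put $\tau=\sqrt{t/m}\le\alpha/2$ and $v=e^{-t/2}/\sqrt m$. Take a single
input and $\mathcal Y=\{0,1\}^M\cup\{\circ,*\}$, with $\mu\{\circ\}=v$ and
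$\mu\{*\}=1-v$. Let $A_j=\{y_j=1\}\cup\{\circ\}$ and $s_j=1-\1_{A_j}$. Under
$P_j$, the response has independent bits. Bit $j$ has mean $p+\tau$, and
the others have mean $p-\tau$.

Every $C_{s_k}$ includes $\circ$ with probability at least $p$, so
$\Rsc\ge v/2$. Under $P_j$, let $K\sim\operatorname{Bin}(m,p+\tau)$ count
the calibration responses in $A_j$. By \eqref{eq:r}, $C_{s_j}$ includes $*$
with probability at most $(pN-K)_+/(\alpha N)$. Since $m\tau\ge2$,
Hoeffding's inequality gives
\[
 \E(pN-K)_+\le\int_0^\infty e^{-2(m\tau/2+u)^2/m}\,du\le\sqrt m\,e^{-t/2}.
\]
Hence $\Rsc\le2v/\alpha$.

Let $P_0$ give every bit mean $p-\tau$. Then
$(n+m)\operatorname{KL}(P_j\|P_0)\le16(n+m)\tau^2/\alpha=(\log M)/8$.
Draw $j$ uniformly. By Fano's inequality, the procedure returns $A_j$ with
probability at most $1/8+\log2/\log M\le1/4$; here we used $t\ge1$. Let
$\pi$ be the probability that it returns all of $\mathcal Y$. Every other
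band in $\cA$ has coverage at most $p-\tau$. Therefore
\[
 p\le p-\tau+2\tau/4+\pi,
\]
and $\pi\ge\tau/2$. For some $j$ the expected length is at least $\tau/2$,
which is at least $(\alpha/4)e^{t/2}\Rsc$.\qed

\section{Related work and benchmark scope}\label{sec:related}

\paragraph{Finite-sample optimality.}
Optimality of density scores at a fixed sample size is due to \citet{hoff},
\citet{koning}, and \citet{tbr} under exchangeability, and to \citet{li}
under covariate shift. These results fix a reference law or a prior. We take
our validity class and risk from \citet{li}. That paper also compares a
fitted score with the oracle by passing to the law that the score defines.
Proposition~\ref{prop:transfer} keeps this idea and replaces $L^1$ error by
a condition that can be learned for every $P$. \citet{isaev} give minimax
limits for calibrating one fixed score under a known shift.

\paragraph{Selection and aggregation.}
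Library selection is studied by \citet{yk}, \citet{lzb}, and \citet{wu}.
The fixed-$m$ selection bound of \citet{li} is additive and includes terms
of order $\sqrt{m\log M/n}$ and $m^2/n$. It also requires weights bounded
away from zero. For large $m$, \eqref{eq:additive} removes that requirement
and the growth in $m$. We know of no earlier distribution-free result
showing that the ratio of lengths at the same level tends to one.
Theorem~\ref{thm:select} applies to methods that select one score and then
calibrate it. It does not apply to ModSel-CP \citep{lzb}, which can return
a union of library sets. The suboptimality of selectors has a well-known
counterpart in regression and density estimation \citep{jrt}. Trading a
small enlargement for a fast rate is analogous to the use of abstention by
\citet{bz}.

\paragraph{Calibrated forecasts and stability.}
Learning one predictor for many objectives is the subject of omniprediction
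\citep{gopalan,okk}, which builds on multicalibration \citep{hj}. Our boxes
are the tests that \citet{bala} use for step calibration with binary
outcomes. Their guarantees are additive. We need relative errors, on a
general response space, to obtain a ratio. \citet{hegazy} and \citet{cho}
use stability from differential privacy to control coverage after data
reuse. In Section~\ref{sec:nosplit}, coverage comes from symmetry, and
stability is used to control length.

\section{Discussion}

The results assume a known bounded density ratio, a response domain of
finite volume, and $m$ at least of order $B^2\ell/\alpha^2$. They concern
marginal coverage and expected length. Both procedures are randomized and
may return disconnected sets. The constants from Lemma~\ref{lem:smooth} are
very large, and we have not optimized them, the logarithmic factors, or the
dependence on $\alpha$. We make no claim about the running time of the
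algorithm in Section~\ref{sec:fit}. The rate against the best score is
determined for every $n\ge0$ in the stated ranges. Against the stronger
benchmark $\Ror$ it is determined for $n\gtrsim m$; the case $n\ll m$
remains open.

\end{document}
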